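\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\tz}{\tilde z}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Optimal complexity of splitting methods with few stepsizes\\ for the sum of two maximal strongly monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many resolvent evaluations are needed to find the zero of the sum of two maximal $\beta$-strongly monotone operators when only $s$ distinct stepsizes may be used. For linear operators, $s$ is the number of factorizations of each matrix. If $d$ and $S\ge\beta d$ bound the primal and dual solutions, then the best deterministic method reaches accuracy $\eps$ with
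\[
(1+o(1))\,\frac{S}{4\beta\eps}\sqrt{\ln^{(s)}(d^2/\eps^2)}
\]
evaluations of each resolvent, where $\ln^{(s)}$ is the $s$-fold iterated logarithm. The optimal order $S/(\beta\eps)$ is attained with $\log^*(d/\eps)+O(1)$ stepsizes and no fewer. The lower bound allows adaptive stepsizes, and holds when one operator is affine and the other is known. We also show that the minimax error of every prescribed sequence of resolvent evaluations is given exactly by a semidefinite program with $2\times2$ blocks. It is attained by an extension of the relaxed Peaceman-Rachford method whose state consists of two vectors. Finally, we find the optimal rate and constant for a fixed stepsize, and the number of stepsizes needed to sustain any faster polynomial rate at all iterations.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the complexity of solving the monotone inclusion
\begin{equation}\label{eq:main}
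0\in(A+B)(u),
\end{equation}
where $A,B:\cX\tos\cX$ are maximal $\beta$-strongly monotone for some $\beta>0$ and are accessed through the resolvents $J_{\gamma A}=(I+\gamma A)^{-1}$ and $J_{\gamma B}$. Neither operator is assumed to be Lipschitz or point-to-point. The standard scheme for \eqref{eq:main} is the relaxed Peaceman-Rachford (PR) method \cite{PR,LM},
\begin{equation}\label{eq:PR}
u_k=J_{\gamma A}(x_{k-1}),\qquad v_k=J_{\gamma B}(2u_k-x_{k-1}),\qquad x_k=x_{k-1}+\theta(v_k-u_k).
\end{equation}
Much of its appeal is that the stepsize $\gamma$ never changes. When a resolvent is a linear solve, the matrix is factored once and the factors are reused. A new stepsize requires a new factorization, and solvers ration such changes \cite{OSQP}. Below, $u^*$ is the solution of \eqref{eq:main}, $d$ bounds its distance to the starting point, and $S$ bounds the norm of some $a^*\in A(u^*)\cap(-B(u^*))$.

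We first review the results for a fixed stepsize. Dong and Fischer \cite{Dong} prove that \eqref{eq:PR} converges for $\theta<2+\gamma\beta$. Monteiro and Sim \cite{MS} include the endpoint $\theta=2+\gamma\beta$, derive pointwise and ergodic bounds, and give a nonconvergent example for $\theta\ge\min\{2+2\gamma\beta,\,2+\gamma\beta+1/(\gamma\beta)\}$; see also \cite{Sim}. They then ask which stepsize optimizes their ergodic bounds, and arrive at $\gamma=d/S$. In terms of the distance to $u^*$, the ergodic iterates converge at the rate $O(1/\sqrt N)$ \cite{DY1}. Anchoring accelerates the fixed-point residual to the optimal order $1/N$ \cite{ParkRyu}, but this again gives only $O(1/\sqrt N)$ for the distance. Linear rates and optimal parameters are known under additional cocoercivity assumptions \cite{BR,BRT}.

The faster rate $O(1/N)$ is achieved by the methods of Chambolle and Pock \cite{CP} and of Davis and Yin \cite{DY2}, and it is optimal when stepsizes are unrestricted \cite{Chari}. These methods use a new stepsize in every iteration. It is therefore natural to ask how many stepsizes acceleration really requires. For commuting positive definite matrices, the analogous question is the classical parameter problem of alternating direction methods \cite{Wach}. We know of no earlier answer for \eqref{eq:main}.

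This paper answers the question by means of matching upper and lower bounds.
\begin{itemize}
\item[(i)] With $s$ stepsizes and a given accuracy $\eps$, the optimal number of evaluations of each resolvent is
\[
\frac{S}{4\beta\eps}\sqrt{\Lambda+O(\ln\Lambda)},\qquad \Lambda=\underbrace{\ln\cdots\ln}_{s}\,(d^2/\eps^2),
\]
uniformly in all parameters such that $\Lambda\ge2$ and $d\le S/\beta$ (Theorem \ref{thm:main}). This is our main result.
\item[(ii)] For every prescribed sequence of operators and stepsizes, the squared minimax error is exactly the value of a small semidefinite program, whose solution defines an optimal method (Theorem \ref{thm:exact}).
\item[(iii)] With a fixed stepsize $\gamma$, the optimal squared error is asymptotic to $\gamma S^2/(8\beta(1+\gamma\beta)N)$ (Theorem \ref{thm:fixed}). Thus inertia, anchoring, restarts and Krylov acceleration cannot improve the order attained by the ergodic iterates of \eqref{eq:PR}.
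\item[(iv)] To sustain the rate $N^{-r}$ for all $N$, a prescribed stepsize sequence needs $\ln\ln N/\ln\frac1{2r-1}+O(1)$ distinct values among its first $N$ terms if $1/2<r<1$, and $\Theta(\ln N)$ values if $r=1$. These numbers also suffice (Theorem \ref{thm:anytime}).
\end{itemize}

Our upper bounds start from the idea in \cite{MS} of analyzing \eqref{eq:PR} in a larger space with a degenerate quadratic distance. We let that distance change after every evaluation. The resulting update resembles set-membership filtering \cite{Schweppe}, and it works on primal-dual pairs as projective splitting does \cite{ES}. The lower bounds use resisting oracles \cite{NY}. Matching methods with hard instances through semidefinite programming is in the spirit of \cite{DT1,DT2}, and extension theorems are used for operator interpolation in \cite{RTBG}. Our affine instances are cascades of first-order all-pass sections, a classical device of network theory. An iterated logarithm also arises, for different reasons, in pricing with few price changes \cite{CSW}.

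Section \ref{sec:bas} fixes the notation and the oracle model. Section \ref{sec:frame} presents a splitting framework and proves (ii). Section \ref{sec:method} analyzes an explicit instance of it. Section \ref{sec:lower} constructs hard problems and proves (i) and (iii). Section \ref{sec:any} proves (iv), and Section \ref{sec:conc} summarizes the results and their scope.

\section{Basic concepts and notation}\label{sec:bas}

This section defines the problems and methods under study and records the facts about monotone operators that we need.

The symbol $\cX$ denotes a finite-dimensional real inner product space. An operator $T:\cX\tos\cX$ is maximal $\beta$-strongly monotone if $T-\beta I$ is maximal monotone. We take the origin as the starting point.

\begin{definition}
For $\beta>0$ and $0<d\le S/\beta$, the class $\cP(d,S)$ consists of all pairs $(A,B)$ of maximal $\beta$-strongly monotone operators, on spaces $\cX$ of any dimension, for which there is $z^*=(u^*,a^*)$ with
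\[
a^*\in A(u^*),\qquad -a^*\in B(u^*),\qquad \|u^*\|\le d,\qquad \|a^*\|\le S.
\]
\end{definition}

The condition $d\le S/\beta$ is mild, since the zero of $A$ is always within distance $S/\beta$ of $u^*$.

Let $G_{+1}:=\{(u,a):a\in A(u)\}$ and $G_{-1}:=\{(u,a):-a\in B(u)\}$, so that $z^*\in G_{+1}\cap G_{-1}$. A \emph{call} consists of a sign $\sigma\in\{\pm1\}$, a \emph{shift} $\rho>-\beta$ and a point $x\in\cX$. Its \emph{answer} is the pair
\[
(u,a)\in G_\sigma\quad\text{such that}\quad \rho u+\sigma a=x,
\]
which exists and is unique by Minty's theorem \cite{BC}. For $\rho=1/\gamma>0$, a call amounts to evaluating $J_{\gamma A}(\gamma x)$ or $J_{\gamma B}(\gamma x)$. Admitting all $\rho>-\beta$ makes the lower bounds cover $A^{-1}$ and $B^{-1}$, as well as the transfer of strong monotonicity between the operators proposed in \cite{MS}.

\begin{definition}
A method is a deterministic rule which selects each call, and finally an output $\hat u$, as an arbitrary function of the earlier answers. It is an $(N,s)$-method if, whatever the answers, it calls each operator at most $N$ times and with at most $s$ distinct shifts. We let $N_s(\eps)$ be the least $N\ge1$ such that some $(N,s)$-method achieves $\|\hat u-u^*\|<\eps$ on all of $\cP(d,S)$.
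\end{definition}

Dividing $A$ and $B$ by $\beta$ replaces $(\beta,d,S,\rho)$ by $(1,d,S/\beta,\rho/\beta)$. We may therefore assume that $\beta=1$ in proofs.

For $z=(u,a)\in\cX^2$ and $g\in\R^2$, write $g\cdot z:=g_1u+g_2a\in\cX$. Real $2\times2$ matrices act on $\cX^2$ in the obvious way. Let $\Gamma(z)$ be the Gram matrix of $u$ and $a$, and let $\|z\|_Q^2:=\operatorname{tr}(Q\Gamma(z))$ for $Q\succeq0$. With a sign $\sigma$ and a shift $\rho$ we associate the linearly independent vectors
\begin{equation}\label{eq:gh}
g:=(\rho,\ \sigma)^T,\qquad h:=(\rho+2\beta,\ -\sigma)^T .
\end{equation}
Expanding the squares gives
\begin{equation}\label{eq:id}
\|h\cdot z\|^2-\|g\cdot z\|^2=4(\rho+\beta)\left(\beta\|u\|^2-\sigma\inner ua\right).
\end{equation}
A subset of $\cX^2$ is called \emph{$\sigma$-monotone} if $\sigma\inner{u-u'}{a-a'}\ge\beta\|u-u'\|^2$ for any two of its points $z=(u,a)$ and $z'=(u',a')$. By \eqref{eq:id}, for any shift this is equivalent to
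\begin{equation}\label{eq:nonexp}
\|h\cdot(z-z')\|\le\|g\cdot(z-z')\| .
\end{equation}
The set $G_\sigma$ is $\sigma$-monotone. Conversely, every $\sigma$-monotone set lies in the set $G_\sigma$ of some maximal $\beta$-strongly monotone operator, because monotone operators have maximal monotone extensions. We also use Kirszbraun's theorem: a nonexpansive map from a subset of one Euclidean space into another has a nonexpansive extension to the whole space.

\section{A variable metric splitting framework}\label{sec:frame}

This section has two subsections. The first one states the framework and its basic inequality. The second one shows that it contains an exactly optimal method for every prescribed sequence of signs and shifts.

\subsection{The framework}

In what follows, $g_k$ and $h_k$ are the vectors \eqref{eq:gh} associated with $(\sigma_k,\rho_k)$, and $Q^\dagger$ is the pseudoinverse of $Q$.

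\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Framework 1} (A variable metric splitting framework for \eqref{eq:main}).
\begin{itemize}
\item[(0)] Take $z_0\in\cX^2$ and a $2\times2$ matrix $Q_0\succeq0$. For $k=1,2,\ldots$, do the following.
\item[(1)] Choose a sign $\sigma_k$, a shift $\rho_k$ and a weight $\lambda_k\ge0$ such that
\begin{equation}\label{eq:adm}
Q_{k-1}\succeq\lambda_kg_kg_k^T .
\end{equation}
\item[(2)] Let $\tz_k$ be the answer to the call $(\sigma_k,\rho_k,g_k\cdot z_{k-1})$, and set
\begin{align}
Q_k&=Q_{k-1}+\lambda_k(h_kh_k^T-g_kg_k^T),\label{eq:Q}\\
z_k&=z_{k-1}+\lambda_kQ_k^\dagger h_kh_k^T(\tz_k-z_{k-1}).\label{eq:z}
\end{align}
\end{itemize}
The estimate of $u^*$ after $k$ steps is the first component of $z_k$.
\end{minipage}}
\medskip

\begin{proposition}\label{prop:fejer}
For every $k\ge1$, we have $Q_k\succeq0$ and $\|z_k-z^*\|_{Q_k}\le\|z_{k-1}-z^*\|_{Q_{k-1}}$.
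\end{proposition}

\begin{proof}
The matrix $R:=Q_{k-1}-\lambda_kg_kg_k^T$ is positive semidefinite, and $Q_k=R+\lambda_kh_kh_k^T$. Hence $Q_k\succeq0$, and $\lambda_kh_k$ lies in the range of $Q_k$. Consider the nonnegative quadratic function
\[
F(z):=\|z-z_{k-1}\|_R^2+\lambda_k\|h_k\cdot(z-\tz_k)\|^2 .
\]
Its quadratic part is $\|z\|^2_{Q_k}$, and its gradient vanishes at $z_k$ by \eqref{eq:z}. Thus $F(z^*)\ge\|z^*-z_k\|_{Q_k}^2$. On the other hand, $z^*,\tz_k\in G_{\sigma_k}$ and $g_k\cdot\tz_k=g_k\cdot z_{k-1}$, so \eqref{eq:nonexp} gives
\[
F(z^*)\le\|z^*-z_{k-1}\|_R^2+\lambda_k\|g_k\cdot(z^*-z_{k-1})\|^2=\|z^*-z_{k-1}\|^2_{Q_{k-1}}.\qedhere
\]
\end{proof}

The following computation relates the framework to \eqref{eq:PR} and is used only for comparison. Take two steps with signs $+1,-1$, shift $1/\gamma$, weights $\theta/(2+2\gamma\beta)$ and $Q_0=g_1g_1^T$. Then \eqref{eq:adm} holds at both steps exactly when $\theta\le2+\gamma\beta$, which is the range in \cite{MS}. In that case the vector $x=\gamma\,g_1\cdot z$ undergoes one iteration of \eqref{eq:PR}, the first component of $z_2$ is $(u_1+v_1)/2$, and $Q_2=Q_0+\diag(4\theta\beta/\gamma,0)$. So \eqref{eq:PR} is obtained by resetting the matrix to $Q_0$ after every two steps. For $x_0=0$, Proposition \ref{prop:fejer} and convexity yield an ergodic bound of the type in \cite{DY1}:
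\begin{equation}\label{eq:erg}
\Big\|\frac1N\sum_{k=1}^N\frac{u_k+v_k}2-u^*\Big\|^2\le\frac{(d+\gamma S)^2}{4\theta\gamma\beta N}.
\end{equation}

\subsection{Exact optimality for a prescribed schedule}

Fix a \emph{schedule} $(\sigma_1,\rho_1),\ldots,(\sigma_n,\rho_n)$. A method follows this schedule if its calls have these signs and shifts. Its query points and its output remain arbitrary. Consider the semidefinite program
\begin{equation}\label{eq:P}
\mathcal V:=\min\left\{\alpha_1d^2+\alpha_2S^2:\ \begin{array}{l}\alpha_1,\alpha_2,\lambda_1,\ldots,\lambda_n\ge0,\quad Q_0=\diag(\alpha_1,\alpha_2),\\ \text{\eqref{eq:adm} and \eqref{eq:Q} hold for }k\le n,\quad Q_n\succeq\diag(1,0)\end{array}\right\}.
\end{equation}

\begin{theorem}[Exact minimax error]\label{thm:exact}
The minimum in \eqref{eq:P} is attained, and:
\begin{itemize}
\item[(a)] Framework 1, with $z_0=0$ and a solution of \eqref{eq:P}, achieves $\|\hat u-u^*\|^2\le\mathcal V$ on $\cP(d,S)$;
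\item[(b)] if $\dim\cX\ge3n+2$, then every method which follows the schedule has $\|\hat u-u^*\|^2\ge\mathcal V$ on some instance of $\cP(d,S)$ on $\cX$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin by identifying the dual of \eqref{eq:P}. Consider the problem of maximizing $(\Sigma_n)_{11}$ over symmetric $2\times2$ matrices such that
\begin{equation}\label{eq:D}
\begin{gathered}
\Sigma_0\succeq\Sigma_1\succeq\cdots\succeq\Sigma_n\succeq0,\qquad(\Sigma_0)_{11}\le d^2,\qquad(\Sigma_0)_{22}\le S^2,\\
\eta_k:=g_k^T\Sigma_{k-1}g_k-h_k^T\Sigma_kh_k\ge0\qquad(k=1,\ldots,n).
\end{gathered}
\end{equation}
Assign the multipliers $\alpha_1,\alpha_2,\lambda_k$ to the scalar inequalities, and define $Q_k$ as in \eqref{eq:P}. The Lagrangian is then
\[
\alpha_1d^2+\alpha_2S^2-\sum_{k=1}^n\operatorname{tr}\big[(Q_{k-1}-\lambda_kg_kg_k^T)(\Sigma_{k-1}-\Sigma_k)\big]-\operatorname{tr}\big[(Q_n-\diag(1,0))\Sigma_n\big],
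\]
so the two problems are dual to each other. The set \eqref{eq:D} is compact, and $\Sigma_k=\delta^{k+1}I$ is strictly feasible for small $\delta>0$. Hence both problems have solutions and their values agree. Statement (a) follows from Proposition \ref{prop:fejer}, since
\[
\|\hat u-u^*\|^2\le\|z_n-z^*\|^2_{Q_n}\le\|z^*\|^2_{Q_0}\le\mathcal V .
\]

To prove (b), let $(\Sigma_k)$ be optimal. We answer the calls one at a time. After $k$ calls, we maintain a subspace $E_k$ of dimension at most $3k$ and a point $w_k\in E_k^2$ with the following properties:
\begin{itemize}
\item[(I1)] the answers $\tz_1,\ldots,\tz_k$ lie in $E_k^2$, and $\Gamma(w_k)=\Sigma_0-\Sigma_k$;
\item[(I2)] for every $\zeta\in(E_k^\perp)^2$ with $\Gamma(\zeta)=\Sigma_k$ and each sign $\sigma$, the set $\{\tz_j:j\le k,\ \sigma_j=\sigma\}\cup\{w_k+\zeta\}$ is $\sigma$-monotone.
\end{itemize}
They hold for $E_0=\{0\}$ and $w_0=0$.

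Let $x$ be the $k$-th query point, and let $E':=E_{k-1}+\R x$. Choose $\zeta_k\in(E'^\perp)^2$ with $\Gamma(\zeta_k)=\Sigma_{k-1}-\Sigma_k$. Let $E_k$ be spanned by $E'$ and the two components of $\zeta_k$, and let $w_k:=w_{k-1}+\zeta_k$. Write $g=g_k$ and $h=h_k$. Take any $\zeta\in(E_k^\perp)^2$ with $\Gamma(\zeta)=\Sigma_k$, and put $z:=w_k+\zeta$. The components of $\zeta_k+\zeta$ are orthogonal to $E'$, and $\Gamma(\zeta_k+\zeta)=\Sigma_{k-1}$. Therefore, for all $x'\in E'$ and $y'\in E_k$,
\begin{equation}\label{eq:pyth}
\|x'-g\cdot z\|^2-\|y'-h\cdot z\|^2=\|x'-g\cdot w_{k-1}\|^2+\eta_k-\|y'-h\cdot w_k\|^2 .
\end{equation}
By (I2) for $k-1$, together with \eqref{eq:nonexp} and \eqref{eq:pyth}, the assignment
\[
(g\cdot\tz_j,\,0)\mapsto h\cdot\tz_j\quad(j<k,\ \sigma_j=\sigma_k),\qquad(g\cdot w_{k-1},\sqrt{\eta_k})\mapsto h\cdot w_k
\]
is a nonexpansive map from a subset of $\cX\times\R$ into $E_k$. It does not depend on $\zeta$. Extend it by Kirszbraun's theorem, and let $y\in E_k$ be its value at $(x,0)$. We answer with the unique $\tz_k\in E_k^2$ such that $g\cdot\tz_k=x$ and $h\cdot\tz_k=y$. Then (I1) holds. Property (I2) for the sign $\sigma_k$ follows from \eqref{eq:nonexp} and \eqref{eq:pyth}. For the other sign it is inherited from step $k-1$.

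After $n$ calls the method outputs $\hat u$. Choose $\zeta\in(E_n^\perp)^2$ with $\Gamma(\zeta)=\Sigma_n$. The first components of $w_n+\zeta$ and $w_n-\zeta$ are at distance $2\sqrt{\mathcal V}$. Hence one of these two points, say $z^*=(u^*,a^*)$, satisfies $\|\hat u-u^*\|^2\ge\mathcal V$. By (I2), there are maximal $\beta$-strongly monotone operators which produce the given answers and satisfy $z^*\in G_{+1}\cap G_{-1}$. Since $\Gamma(z^*)=\Sigma_0$, they form an instance of $\cP(d,S)$.
\end{proof}

\section{A splitting method with few stepsizes}\label{sec:method}

This section studies an instance of Framework 1 with explicit weights, and derives from it the upper bound on $N_s(\eps)$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Method 2.} Take $c_0>0$, $z_0=0$ and $Q_0=\diag(c_0,1)$. In iteration $k\ge1$, choose a shift $\rho>0$ and perform two steps of Framework 1, first with sign $+1$ and then with sign $-1$. Both steps use the shift $\rho$ and the weight
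\[
\lambda=\frac{c_{k-1}}{c_{k-1}+(\rho+2\beta)^2}.
\]
Set $c_k=c_{k-1}+8\beta(\rho+\beta)\lambda$, and let $\hat u_k$ be the first component of $z_{2k}$.
\end{minipage}}
\medskip

\begin{proposition}\label{prop:method}
Method 2 satisfies \eqref{eq:adm} at every step. On $\cP(d,S)$, it achieves
\begin{equation}\label{eq:err}
\|\hat u_k-u^*\|^2\le\frac{c_0d^2+S^2}{c_k}\qquad\forall k\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:id}, the two updates \eqref{eq:Q} in one iteration add up to $\diag(8\beta(\rho+\beta)\lambda,0)$. Hence $Q_{2k}=\diag(c_k,1)$. For $Q\succ0$, the relation $Q\succeq\lambda gg^T$ is equivalent to $\lambda g^TQ^{-1}g\le1$. At the first step of iteration $k$, condition \eqref{eq:adm} therefore reads $\lambda(1+\rho^2/c_{k-1})\le1$, which is true. At the second step it is equivalent to $Q_{2k}\succeq\lambda h_{2k}h_{2k}^T$, that is, to $\lambda(1+(\rho+2\beta)^2/c_k)\le1$. This is true because $c_k\ge c_{k-1}$. Now \eqref{eq:err} follows from Proposition \ref{prop:fejer}.
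\end{proof}

With a constant shift $\rho\gg\beta$, the sequence $c_k$ grows geometrically until it reaches about $\rho^2$, and linearly afterwards. The next result quantifies this.

\begin{lemma}\label{lm:growth}
Let $\beta=1$. If $n$ consecutive iterations with shift $\rho$ take the sequence $(c_k)$ from the value $c$ to the value $c'$, then
\begin{equation}\label{eq:growth}
c'-c+(\rho+6)^2\ln(c'/c)\ge8(\rho+1)n .
\end{equation}
In particular, let $C,L>0$ satisfy $\ln(C/c)\le L$. Then $\lceil\frac14\sqrt{CL}+\frac92L\rceil$ iterations with $\rho=\sqrt{C/L}$ give $c'\ge C$.
\end{lemma}

\begin{proof}
It suffices to prove \eqref{eq:growth} for $n=1$. Let $\omega=8(\rho+1)$, $\kappa=\rho+2$ and $\Delta=c'-c=\omega c/(c+\kappa^2)$. We have $c'/c\le(\kappa^2+\omega)/\kappa^2$ and $\kappa^2+\omega\le(\rho+6)^2$. Hence
\[
\Delta+(\rho+6)^2\ln(c'/c)\ge\Delta+(\kappa^2+\omega)\frac{\Delta}{c'}\ge\Delta+\kappa^2\frac\Delta c=\omega .
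\]
If $c'<C$, then \eqref{eq:growth} and the inequality $(\rho+6)^2\le(\rho+1)(\rho+36)$ give
\[
n<\frac{C}{8\rho}+\frac{(\rho+36)L}8=\frac14\sqrt{CL}+\frac92L ,
\]
which proves the second assertion.
\end{proof}

For a tolerance $\eps>0$, define
\begin{equation}\label{eq:logs}
M:=\frac S{\beta\eps},\qquad\ell_0:=\frac{d^2}{\eps^2},\qquad\ell_j:=\ln\ell_{j-1}\quad\text{as long as }\ell_{j-1}>0 .
\end{equation}
Note that $\ell_{j-1}\ge2\ell_j$ and $M\ge e^{\ell_1/2}$.

\begin{proposition}\label{prop:upper}
If $s\ge1$ and $\Lambda:=\ell_s\ge2$, then $(4N_s(\eps)/M)^2\le\Lambda+2\ln\Lambda+O(1)$, with an absolute constant. This bound is achieved by Method 2 with $s-1$ changes of shift.
\end{proposition}

\begin{proof}
Assume that $\beta=1$, and let
\[
C_s=C:=\frac{M^2}{1-2/\Lambda^2},\qquad C_j:=\frac C{\ell_j\ell_{j+1}^2}\quad(0\le j<s).
\]
For $1\le j\le s$, put $L_j:=\ln(C/C_{j-1})=\ell_j+2\ln\ell_j\le2\ell_j$. Start from $c_0=C_0$ and run $s$ phases. Phase $j$ consists of $\lceil\frac14\sqrt{C_jL_j}+\frac92L_j\rceil$ iterations with shift $\sqrt{C_j/L_j}$. Since $C_j\le C$, Lemma \ref{lm:growth} shows by induction that $c_k\ge C_j$ at the end of phase $j$. By \eqref{eq:err}, the final squared error is at most
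\[
\frac{C_0d^2+S^2}{C}=\eps^2\Big(\frac1{\ell_1^2}+1-\frac2{\Lambda^2}\Big)<\eps^2 .
\]

It remains to bound the total number $N$ of iterations. For $j<s$, we have $\sqrt{C_jL_j}\le\sqrt{2C}/\ell_{j+1}$. The inequalities $\ell_{j-1}\ge2\ell_j$ give $\sum_{j=1}^s1/\ell_j\le2/\Lambda$, $\sum_{j=1}^sL_j\le4\ell_1$ and $s\le\ell_1$. Thus
\[
N\le\frac{\sqrt C}4\Big(\sqrt{\Lambda+2\ln\Lambda}+\frac{2\sqrt2}\Lambda\Big)+19\ell_1 .
\]
Finally, $\sqrt C/M=1+O(\Lambda^{-2})$ and $\ell_1/M\le\ell_1e^{-\ell_1/2}=O(1/\Lambda)$. Hence $4N/M\le\sqrt{\Lambda+2\ln\Lambda}+O(1/\Lambda)$, and squaring gives the result.
\end{proof}

For $s=1$, the stepsize chosen above is asymptotic to $(\eps/S)\sqrt{2\ln(d/\eps)}$. It is much smaller than the value $d/S$ which optimizes \eqref{eq:erg}, and it depends only weakly on $d$.

\section{On the optimality of the method}\label{sec:lower}

This section has two subsections. The first one constructs affine instances and reduces lower bounds to a game with one scalar variable. The second one gives strategies for this game and proves the main theorem.

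\subsection{A family of affine instances}

In this subsection $\beta=1$. Consider an adversary who holds a number $P$, initially equal to $P_0>0$. Whenever the method calls $A$, the adversary sees the shift $\rho$ and may first lower $P$ to any positive value. It must then make one of two moves:
\begin{itemize}
\item \emph{attenuate}, which is allowed if $\rho\ge3/2$: replace $P$ by $Pe^{-8/\rho}$;
\item \emph{pay}: keep $P$ and incur the cost $8(\rho+1)P$.
\end{itemize}

Let $V$ be a subspace of $\cX$ and let $N_V$ be its normal cone operator. Define $B:=I+N_V$, so that $B(u)=u+V^\perp$ for $u\in V$ and $B(u)=\emptyset$ otherwise.

\begin{lemma}\label{lm:game}
Assume that $V$ and $V^\perp$ have dimension at least $4N+2$. Consider a method which knows $B$ and calls $A$ at most $N$ times, and fix a strategy of the adversary. Then there are an affine $1$-strongly monotone map $A$ and a point $(u^*,a^*)\in G_{+1}\cap G_{-1}$ such that
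\[
\|u^*\|^2=P_0,\qquad\|a^*\|^2=P_0+W,\qquad\|\hat u-u^*\|^2\ge P_{\rm end}.
\]
Here $W$ is the total cost and $P_{\rm end}$ is the final value of $P$ when the strategy is played against the shifts used by the method on $(A,B)$.
\end{lemma}

\begin{proof}
A \emph{chain} is a list of links $(e_j,\kappa_j)$, $j=1,\ldots,J$, where $\kappa_j>0$ and the $e_j$ are orthonormal vectors, each lying in $V$ or in $V^\perp$. It defines affine functions $f_j$ and an affine map $A$ by
\begin{gather*}
f_0(u):=\sqrt{2P_0},\qquad f_j(u):=\sqrt{\kappa_j}\inner u{e_j}-f_{j-1}(u),\\
A(u):=u+\sum_{j=1}^J\sqrt{\kappa_j}\,\big(f_j(u)-f_{j-1}(u)\big)e_j .
\end{gather*}
Given $u,u'$, let $\delta_j=f_j(u)-f_j(u')$. Then $\delta_0=0$ and $\sqrt{\kappa_j}\inner{u-u'}{e_j}=\delta_j+\delta_{j-1}$, so
\[
\inner{A(u)-A(u')}{u-u'}-\|u-u'\|^2=\sum_{j=1}^J(\delta_j^2-\delta_{j-1}^2)=\delta_J^2\ge0 .
\]
Hence $A$ is $1$-strongly monotone, and it is maximal because it is continuous.

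We next compute the solution. Define $\varphi_0:=\sqrt{2P_0}$ and
\[
\varphi_j:=\frac{\kappa_j-2}{\kappa_j+2}\,\varphi_{j-1}\ \text{ if }e_j\in V,\qquad\varphi_j:=-\varphi_{j-1}\ \text{ if }e_j\in V^\perp .
\]
Let $P_j:=\varphi_j^2/2$, $u^*:=\sum_j\kappa_j^{-1/2}(\varphi_j+\varphi_{j-1})e_j$ and $a^*:=A(u^*)$. Then $f_j(u^*)=\varphi_j$. Both $u^*$ and $a^*$ lie in the span of the $e_j$, and their coordinates satisfy
\begin{equation}\label{eq:coord}
\begin{array}{lll}
a_j^*=-u_j^*,&\quad(u_j^*)^2=P_{j-1}-P_j&\quad\text{if }e_j\in V,\\[2pt]
u_j^*=0,&\quad(a_j^*)^2=8\kappa_jP_{j-1}&\quad\text{if }e_j\in V^\perp .
\end{array}
\end{equation}
In particular, $u^*\in V$ and $-a^*\in u^*+V^\perp=B(u^*)$.

We now build the chain while the method runs, so that the last $P_j$ always equals the adversary's number $P$. Each new vector is chosen orthogonal to the earlier ones and to all points at which $A$ has been queried, including the current one. The moves are realized as follows.
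\begin{itemize}
\item To lower $P$, append a link in $V$ with a suitable $\kappa>2$.
\item To pay, append a link in $V^\perp$ with $\kappa=\rho+1$.
\item To attenuate, append a link in $V$ with $\kappa=\rho+1$, and then lower $P$ to the required value.
\end{itemize}
The last move is possible because $((\rho-1)/(\rho+3))^2\ge e^{-8/\rho}$ for $\rho\ge3/2$. Indeed, with $\xi=1/\rho$, the function $\ln\frac{1+3\xi}{1-\xi}$ vanishes at $0$ and has derivative $4/(1+2\xi-3\xi^2)\le4$ on $[0,2/3]$.

Consider a call with shift $\rho$ and point $x$, and let $(e_j,\rho+1)$ be the link appended for it. Let $A_j$ be the map defined by the first $j$ links, and let $u$ solve $\rho u+A_j(u)=x$. We answer with $(u,A_j(u))$. Taking the inner product of the equation with $e_j$ gives $2\sqrt{\kappa_j}f_j(u)=\inner x{e_j}=0$. Moreover, $u$ lies in the span of $x,e_1,\ldots,e_j$, so it is orthogonal to every later $e_i$. It follows that $f_i(u)=0$ for all $i\ge j$. Hence $A(u)=A_j(u)$, and the answer is correct however the chain is continued.

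When the method outputs $\hat u$, append a last link in $V$ with $\kappa_J=2$ and with $e_J$ also orthogonal to $\hat u$. There are at most $3N+1$ links, so the dimension suffices for all these choices. We have $P_J=0$. Thus \eqref{eq:coord} gives $\|u^*\|^2=P_0$, $\|a^*\|^2=P_0+W$ and $\|\hat u-u^*\|^2\ge(u_J^*)^2=P_{\rm end}$.
\end{proof}

\subsection{Lower complexity bounds}

All lower bounds in this subsection come from Lemma \ref{lm:game}. They therefore hold for affine $A$ and known $B$, in any dimension at least $8N+4$. We start with a fixed stepsize.

\begin{theorem}[Fixed stepsize]\label{thm:fixed}
Let $\gamma>0$. Every method which calls $A$ at most $N$ times, always with shift $1/\gamma$, has
\[
\|\hat u-u^*\|^2\ge\min\Big\{d^2,\ \frac{\gamma S^2}{\gamma\beta^2+8\beta(1+\gamma\beta)N}\Big\}
\]
on some instance of $\cP(d,S)$. Conversely, Method 2 with shift $1/\gamma$ and $c_0=\beta^2/N$ satisfies
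\[
\|\hat u_N-u^*\|^2\le(1+o(1))\frac{\gamma S^2}{8\beta(1+\gamma\beta)N}
\]
as $N\to\infty$, uniformly on $\cP(d,S)$.
\end{theorem}

\begin{proof}
Let $\beta=1$ and $\rho=1/\gamma$. For the lower bound, take $P_0=\min\{d^2,S^2/(1+8(\rho+1)N)\}$ and always pay. For the upper bound, note that $c_N\le c_0+8(\rho+1)N$. Then \eqref{eq:growth} gives $c_N\ge8(\rho+1)N-O(\ln N)$, and the claim follows from \eqref{eq:err}.
\end{proof}

When $d\ll\gamma S$, the bound \eqref{eq:erg} is essentially $\gamma S^2/(4\theta\beta N)$. The optimal constant is the one obtained by formally putting $\theta=2+2\gamma\beta$. In this regime, the ergodic iterates of \eqref{eq:PR} at the endpoint $\theta=2+\gamma\beta$ of \cite{MS} are thus asymptotically within a factor two of the best squared error of any method with the same stepsize.

The next lemma is a crude bound for unrestricted shifts, of the same order as the one in \cite{Chari}.

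\begin{lemma}\label{lm:crude}
Assume that $d\ge4\eps$. If a method calls $A$ at most $N\ge1$ times and achieves $\|\hat u-u^*\|<\eps$ on $\cP(d,S)$, then $N>M/20$.
\end{lemma}

\begin{proof}
Let $\beta=1$ and suppose that $N\le M/20$. Take $P_0=4\eps^2\le d^2/4\le S^2/4$. Attenuate if $\rho\ge8N$, and pay otherwise. Then $P_{\rm end}\ge P_0/e>\eps^2$ and $W\le8N(8N+1)P_0\le288N^2\eps^2<3S^2/4$. So Lemma \ref{lm:game} gives an instance of $\cP(d,S)$ on which the method fails.
\end{proof}

We can now prove the main result.

\begin{theorem}[Complexity with $s$ stepsizes]\label{thm:main}
There is an absolute constant $K_0$ such that, whenever $s\ge1$, $0<\eps<d\le S/\beta$ and $\Lambda:=\ln^{(s)}(d^2/\eps^2)\ge2$,
\[
\Lambda-2\ln\Lambda-15\ <\ \Big(\frac{4\beta\eps}{S}\,N_s(\eps)\Big)^2\ \le\ \Lambda+2\ln\Lambda+K_0 .
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{prop:upper}. For the lower bound, let $\beta=1$ and consider an $(N,s)$-method with error less than $\eps$ on $\cP(d,S)$. Put $K:=4N/M$ and $L:=\Lambda-2\ln\Lambda$, and suppose for contradiction that
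\begin{equation}\label{eq:contra}
K^2\le L-15 .
\end{equation}
Then $K^2\le\Lambda$ and $\ell_1\ge\Lambda>20$. By Lemma \ref{lm:crude},
\begin{equation}\label{eq:Nlarge}
N>e^{\ell_1/2}/20\ge\ell_1^2\ge\Lambda^2 .
\end{equation}

We first rescale the game. Call $y:=\ln(P/\eps^2)$ the \emph{level}. To a shift $\rho$ associate $\tau:=8N/\rho$, with $\tau:=\infty$ if $\rho\le0$. Attenuating lowers the level by $\tau/N$, and it is allowed whenever $\tau\le N$. The cost of one payment, divided by $S^2$, is
\begin{equation}\label{eq:price}
\frac{8(\rho+1)e^y}{M^2}\le\frac{K^2e^y}N\Big(\frac4\tau+\frac1{2N}\Big).
\end{equation}

The strategy has $s$ stages. Define the thresholds $t_0:=\infty$ and $t_j:=\ell_j/2$ for $1\le j<s$, and the levels $y_j:=\ell_j-2\ln\Lambda$ for $1\le j\le s$. The adversary starts in stage $1$ at level $y_1$, so that $P_0=d^2/\Lambda^2$. In stage $j$, it responds to a call of $A$ as follows.
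\begin{itemize}
\item[(R1)] If $\tau>t_{j-1}$, it pays.
\item[(R2)] If $j<s$ and $t_j<\tau\le t_{j-1}$, it lowers the level to $y_{j+1}$, enters stage $j+1$, and pays according to (R1).
\item[(R3)] If $j<s$ and $\tau\le t_j$, it attenuates.
\item[(R4)] If $j=s$ and $\tau\le t_{s-1}$, it attenuates provided that $\tau\le N$ and $y\ge\tau/N$. Otherwise it lowers the level to $0$ and pays.
\end{itemize}
These moves are legal. In (R3) we have $\tau\le\ell_1/2\le N$. Since there are at most $N$ calls, the level during a stage $j<s$ stays at least
\[
y_j-t_j=\ell_j/2-2\ln\Lambda\ge y_{j+1}\ge L>0,
\]
so (R2) never raises the level. The level also remains nonnegative in stage $s$. Hence $P_{\rm end}\ge\eps^2$.

We now bound the cost. A payment under (R1) occurs in a stage $j\ge2$, where $e^y\le\ell_{j-1}/\Lambda^2$ and $\tau>\ell_{j-1}/2$. By \eqref{eq:Nlarge} and \eqref{eq:price}, it contributes at most $9/(N\Lambda)$ to $W/S^2$. All these payments together contribute at most $9/\Lambda$.

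If stage $s$ is reached, the method has used a value of $\tau$ in each of the disjoint intervals $(t_j,t_{j-1}]$, $1\le j<s$. Since it uses at most $s$ shifts, all calls handled by (R4) have the same $\tau$. Stage $s$ begins at level $y_s=L$, and payments under (R4) are made at level $0$. There are three cases.
\begin{itemize}
\item If $\tau\le L$, all these calls are attenuated and nothing is paid.
\item If $\tau>N$, then by \eqref{eq:price} they contribute at most $5K^2/N\le5/\Lambda$.
\item If $L<\tau\le N$, no payment is made until $\lfloor NL/\tau\rfloor$ of them have been attenuated. So at most $\min\{N,\,N(1-L/\tau)+1\}$ are paid, and they contribute at most
\[
\frac{4K^2}\tau\Big(1-\frac L\tau\Big)+\frac{4K^2}{N\tau}+\frac{K^2}{2N}\le\frac{K^2}L+\frac5\Lambda .
\]
Here we used that the first term is largest at $\tau=2L$.
\end{itemize}
Since $P_0\le S^2/\Lambda^2$, we conclude from \eqref{eq:contra} that
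\[
\frac{P_0+W}{S^2}\le\frac{K^2}L+\frac{15}\Lambda\le1-\frac{15}L+\frac{15}\Lambda\le1 .
\]
Lemma \ref{lm:game} now gives an instance of $\cP(d,S)$ with $\|\hat u-u^*\|\ge\eps$, a contradiction.
\end{proof}

For $d\ge4\eps$, let $s^*$ be the largest $j\ge1$ with $\ell_j\ge2$. Then $s^*=\log^*(d/\eps)+O(1)$, where $\log^*t$ is the number of logarithms needed to bring $t$ down to at most $1$.

\begin{corollary}\label{cor:logstar}
If $d\ge4\eps$, then for every $s\ge1$,
\[
N_s(\eps)=\Theta\Big(\frac S{\beta\eps}\sqrt{\ell_{\min\{s,s^*\}}}\Big)
\]
with absolute constants. In particular, $s^*$ shifts suffice for the complexity $O(S/(\beta\eps))$. Conversely, $N_s(\eps)\le HS/(\beta\eps)$ implies $s\ge s^*-O(1)$, where the constant depends only on $H$.
\end{corollary}

\begin{proof}
For $s\le s^*$, combine Theorem \ref{thm:main} with Lemma \ref{lm:crude}. For $s>s^*$, use $M/20<N_s(\eps)\le N_{s^*}(\eps)$ and $2\le\ell_{s^*}<e^2$. The last assertion follows because $\ell_s\ge2^{s^*-s}$ for $s\le s^*$.
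\end{proof}

\section{Rates that hold at every iteration}\label{sec:any}

The shifts of Proposition \ref{prop:upper} depend on $\eps$. This section considers a single prescribed sequence $(\rho_k)$ which must serve all tolerances at once.

Let $s(N)$ be the number of distinct values among $\rho_1,\ldots,\rho_N$. For $1/2<r<1$, define
\[
\nu_r(N):=\frac{\ln\ln N}{\ln(1/(2r-1))}.
\]

\begin{theorem}\label{thm:anytime}
Let $1/2<r\le1$. The following statements hold, with implied constants independent of $N$.
\begin{itemize}
\item[(a)] There is a sequence $(\rho_k)$, depending only on $\beta$ and $r$, for which Method 2 satisfies
\[
\|\hat u_N-u^*\|\le\frac{6S}{\beta N^r}\qquad\forall N\ge1
\]
on $\cP(d,S)$. It has $s(N)\le\nu_r(N)+O(1)$ if $r<1$, and $s(N)\le\log_2(N+5)$ if $r=1$.
\item[(b)] Suppose that a method calls $A$ with a prescribed sequence of shifts $(\rho_k)$, and that its estimate after $N$ such calls has worst-case error $O(N^{-r})$ on $\cP(d,S)$. Then $s(N)\ge\nu_r(N)-O(1)$ if $r<1$, and $s(N)=\Omega(\ln N)$ if $r=1$.
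\end{itemize}
\end{theorem}

\begin{proof}
Let $\beta=1$ and $q:=2r-1\in(0,1]$.

(a) Define $n_1:=6$ and $n_{j+1}:=(2n_j)^{1/q}$. Take $c_0=5^{2r}/4$, and let $\rho_k=n_j/2-2$ whenever $n_j\le k+5<n_{j+1}$. We show by induction that $c_k\ge(k+5)^{2r}/4$. Write $n=k+5$ and $\kappa=\rho_k+2$. Then $\kappa\ge3$ and $n^q/4\le\kappa\le n/2$. The induction hypothesis gives $c_{k-1}\ge(n-1)^{2r}/4\ge n^{2r}/8$. Therefore
\[
c_k-c_{k-1}=\frac{8(\kappa-1)c_{k-1}}{c_{k-1}+\kappa^2}\ge2\min\Big\{\kappa,\frac{c_{k-1}}\kappa\Big\}\ge\frac{n^q}2\ge\frac{n^{2r}-(n-1)^{2r}}4,
\]
which completes the induction. By \eqref{eq:err} and $d\le S$, the squared error is at most $29S^2/N^{2r}$. Moreover, $s(N)$ is at most the largest $j$ with $n_j\le N+5$. The bounds on $s(N)$ follow because $n_j\ge2^j$ and $\ln n_j\ge q^{1-j}$.

(b) Choose $H\ge1$ such that the squared error is at most $HS^2N^{-2r}$ for all large $N$. We claim that, for all large $N$, some $k\le N$ satisfies
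\[
\rho_k+1\in I_N:=\big(N^q/(48H),\ 9N\big).
\]
Suppose not, and let $P_0=3HS^2N^{-2r}$, which is at most $\min\{d^2,S^2/2\}$ for large $N$. During the first $N$ calls, attenuate if $\rho_k+1\ge9N$, and pay otherwise. Then
\[
P_{\rm end}\ge P_0/e>HS^2N^{-2r},\qquad W\le8N\,\frac{N^q}{48H}\,P_0=\frac{S^2}2 .
\]
By Lemma \ref{lm:game}, this contradicts the choice of $H$, and the claim follows.

Take $N_1$ large and $N_{j+1}:=\lceil(432HN_j)^{1/q}\rceil$. The intervals $I_{N_j}$ are pairwise disjoint, so $s(N_j)\ge j$. Since $\ln N_{j+1}\le q^{-1}\ln N_j+O(1)$, we have $\ln N_j=O(q^{-j})$ if $q<1$, and $\ln N_j=O(j)$ if $q=1$. The conclusion follows because $s(\cdot)$ is nondecreasing.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have determined the trade-off between resolvent evaluations and distinct stepsizes for the sum of two maximal strongly monotone operators. Table \ref{tab} collects the results. In each row the upper bound is attained by Method 2, and the lower bound holds for affine $A$ and known $B$. Our schedules never return to an earlier shift, so they keep one factorization per operator at a time. The lower bounds allow all earlier factorizations to be stored and reused in any order.

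\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{||c|c|c|c||}\hline
Tolerance & Distinct stepsizes & Evaluations of each resolvent & Reference\\ \hline\hline
given & one, not tuned to $\eps$ & $\sim\gamma S^2/(8\beta(1+\gamma\beta)\eps^2)$ & Theorem \ref{thm:fixed}\\ \hline
given & $s$ & $\sim\frac S{4\beta\eps}\sqrt{\ln^{(s)}(d^2/\eps^2)}$ & Theorem \ref{thm:main}\\ \hline
given & $\log^*(d/\eps)+O(1)$ & $\Theta(S/(\beta\eps))$ & Corollary \ref{cor:logstar}\\ \hline\hline
all at once & $\nu_r(N)+O(1)$ & $O(\eps^{-1/r})$, $\ 1/2<r<1$ & Theorem \ref{thm:anytime}\\ \hline
all at once & $\Theta(\ln N)$ & $O(\eps^{-1})$ & Theorem \ref{thm:anytime}\\ \hline
\end{tabular}
\caption{Optimal trade-offs for finding a point within distance $\eps$ of the solution of \eqref{eq:main}.}\label{tab}
\end{table}

The need for several shifts disappears in convex minimization. If $A=\partial f$ and $B=\partial g$, calls with the single shift $\rho=0$ evaluate the gradient of the dual function $\phi(a)=f^*(a)+g^*(-a)$. This gradient is $(2/\beta)$-Lipschitz, and $\phi(a)-\phi(a^*)\ge\frac\beta2\|\nabla f^*(a)-u^*\|^2$. An accelerated gradient method therefore has error $O(S/(\beta N))$ for all $N$, as in \cite{BT}. By Theorems \ref{thm:main} and \ref{thm:anytime}, no bounded number of shifts achieves this for general strongly monotone operators.

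Our lower bounds concern deterministic methods, in dimension at least proportional to the number of calls. Theorem \ref{thm:main} allows shifts to be chosen adaptively, whereas Theorems \ref{thm:exact} and \ref{thm:anytime} treat prescribed shifts. We do not know whether a random choice of shifts can improve the bound of Theorem \ref{thm:main}.

\end{document}
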